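# The Shape of Safety in Reward Learning: Linear Constraints Survive χ² Regularization but Not KL

Claude

*Autonomous unpublished manuscript*

## Abstract

A data distribution is *safe* for reward learning if every reward model with small error on it leads to a policy with small regret. Fluri et al. (2025) proved that, for unregularized policy optimization and the mean absolute error, finitely many linear constraints describe the safe distributions. They asked what happens under regularization and under the mean-squared error, and whether the constraints can be found efficiently. We answer these questions. We give a necessary and sufficient condition for safety under every continuous regularizer and every $L^p$ error. Among piecewise smooth $f$-divergences, the linear description persists if and only if $f$ is piecewise quadratic, so it holds for $\chi^2$ and fails for KL. Without regularization, the worst-case number of constraints is $\Theta(|\mathcal A|)^{2|\mathcal S|}$. Finally, it is NP-hard to tell very safe distributions from very unsafe ones, whereas KL-regularized contextual bandits admit an explicit criterion and an efficient approximation algorithm.

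## 1 Introduction

Many reinforcement learning (RL) systems are trained in two stages. A reward model is first fitted to data, and a policy is then optimized against it. The model is evaluated on a data distribution $D$, but the policy is free to visit places that $D$ rarely covers. An accurate model can therefore produce a poor policy.

Fluri et al. (2025) call this *error-regret mismatch*, and they call $D$ *safe* if a model error of at most $\epsilon$ forces a regret below $L$. Their main result (their Theorem 3.5) states that for every MDP and every $L$ there is a matrix $M$ such that, for all $\epsilon>0$ and all $D$,

$$D\text{ is safe}\iff M D>\epsilon\cdot\operatorname{range}R\cdot\mathbf 1. \tag{1}$$

This theorem assumes that the policy is optimized without regularization and that the error is the mean absolute error. The accompanying algorithm for $M$ takes time exponential in the number of state-action pairs. In practice, for instance in reinforcement learning from human feedback (RLHF), optimization is usually regularized. Fluri et al. list the regularized case, the mean-squared error, faster constructions of $M$, and easily checked sufficient conditions as open problems (their Appendices B.3 and C.3.5).

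We prove the following.

1. Without regularization, $M$ can be written down with at most $(e|\mathcal A|^2)^{|\mathcal S|}$ rows, and $\lfloor|\mathcal A|/2\rfloor^{2|\mathcal S|}$ rows can be necessary (Theorem 3.1).
2. For every continuous regularizer and every $L^p$ error, safety is equivalent to a coverage condition (Theorem 4.1).
3. Equation (1) extends to a piecewise smooth $f$-divergence exactly when $f$ is piecewise quadratic (Theorem 4.2).
4. For every $f$-divergence and every regularization strength, certifying safety is hard, even with a nearly maximal gap in both the error and the regret (Theorem 5.1).

We then turn to KL-regularized contextual bandits, the usual model of RLHF. There we derive an explicit criterion that replaces (1), and we compute the worst-case regret to within any $\delta$ in polynomially many operations (Theorem 6.1).

### 1.1 Related work

**Sufficient conditions.** Song et al. (2024) and Tang et al. (2026) bound the effect of reward error on regularized policies using coverage coefficients. Kwa et al. (2024) show that KL regularization can fail against heavy-tailed errors. Laidlaw et al. (2024) and Huang et al. (2024) prove guarantees for $\chi^2$ regularization, and Liu et al. (2026) optimize against all rewards correlated with a given proxy. Fluri et al. give separate sufficient conditions for safety and for unsafety under regularization. To our knowledge, (1) is the only earlier exact description of a set of safe distributions.

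**Reward design.** A witness of unsafety is a cheap reward perturbation that induces a bad policy. For one fixed target policy, finding the cheapest perturbation is a convex problem (Ma et al., 2019). Ben-Porat et al. (2024) show that budgeted reward shaping is NP-hard, and they approximate it on trees by dynamic programming. Banihashem et al. (2022) prove that the $\ell_2$ cost of forcing a policy into a given admissible set is hard to approximate within $(|\mathcal S||\mathcal A|)^{1/2-\delta}$. Gan et al. (2022) note that their independent-set reduction also applies to reward poisoning. In these hardness results the designer's goal is a separate input and the agent is unregularized. In ours, the goal is determined by the very reward being perturbed, the gap holds in cost and regret at once, and the agent may be regularized.

**Techniques.** Lemma A.1 is a form of the optimality condition of Schlaginhaufen and Kamgarpour (2023). Theorem 4.1 adapts the minimax argument that a strategy is never a best response exactly when it is strictly dominated (Pearce, 1984). The positive half of Theorem 4.2 combines the vertex argument of Fluri et al. with the classical fact that convex piecewise quadratic functions have piecewise polyhedral subgradients (Rockafellar and Wets, 1998).

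## 2 Preliminaries

We use the setting of Fluri et al. An MDP $\langle\mathcal S,\mathcal A,\tau,\mu_0,R,\gamma\rangle$ has $n$ states, all reachable, and $m$ actions. Its discount is $\gamma\in(0,1)$. We put $N=nm$ and often write $i$ for a pair $(s,a)$.

A policy $\pi:\mathcal S\to\Delta(\mathcal A)$ has occupancy measure $\eta^\pi(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, induced distribution $D^\pi=(1-\gamma)\eta^\pi$, and value $J_R(\pi)=\eta^\pi\cdot R$. We assume that $J_R$ is not constant, and define

$$\operatorname{Reg}(\pi)=\frac{\max J_R-J_R(\pi)}{\max J_R-\min J_R},\qquad r=\operatorname{range}R=\max R-\min R.$$

The distributions $D^\pi$ are exactly the nonnegative solutions $d$ of the *flow equations* (Puterman, 1994, Section 6.9):

$$\sum_a d(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_i\tau(s\mid i)\,d(i)\qquad(s\in\mathcal S).$$

For $V\in\mathbb R^{\mathcal S}$, let $A_V(s,a)=R(s,a)+\gamma\sum_{s'}\tau(s'\mid s,a)V(s')-V(s)$. For every $B\in\mathbb R^N$, the flow equations give

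$$J_{R+B}(\pi)=\mu_0\cdot V+\eta^\pi\cdot(A_V+B). \tag{2}$$

### 2.1 Reward learning and policy optimization

**Reward learning.** We write a reward model as $\hat R=R+B$. For $p\in[1,\infty)$, its error is $\|B\|_{p,D}=(\sum_iD(i)|B(i)|^p)^{1/p}$. Thus $p=1$ gives the mean absolute error and $p=2$ gives the root of the mean-squared error.

**Policy optimization.** Let $\lambda\ge0$, and let $\omega\ge0$ be a continuous function of the policy. A policy is *optimal for $\hat R$* if it maximizes $J_{\hat R}-\lambda\omega$.

A *generator* is a continuous convex function $f:[0,\infty)\to\mathbb R$ with $f(1)=0$. Together with a positive reference distribution $\nu$ on $\mathcal S\times\mathcal A$, typically $\nu=D^{\pi_{\rm ref}}$, it defines the regularizer

$$\omega_{f,\nu}(\pi)=\sum_i\nu(i)\,f\big(D^\pi(i)/\nu(i)\big).$$

The generators $x\log x$, $(x-1)^2$ and $|x-1|/2$ give KL, $\chi^2$ and total variation. With a single state, $\omega_{f,\nu}$ is the usual divergence between action distributions.

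### 2.2 Safe data distributions and safety matrices

**Definition 2.1.** Fix $L\in[0,1]$. A perturbation $B$ is *harmful* if some policy that is optimal for $R+B$ has regret at least $L$. The set $\mathbf{safe}_p(\epsilon,L)$ consists of all distributions $D$ such that $\|B\|_{p,D}>\epsilon r$ for every harmful $B$. A *safety matrix* is a finite matrix $M$ such that $\mathbf{safe}_1(\epsilon,L)=\{D:MD>\epsilon r\mathbf 1\}$ for all $\epsilon>0$.

For $p=1$, this is the notion of safety of Fluri et al. We call $\rho(D)=\inf\{\|B\|_{1,D}:B\text{ harmful}\}$ the *margin* of $D$. A distribution is safe when $\epsilon r<\rho(D)$ and unsafe when $\epsilon r>\rho(D)$. Every safety matrix therefore satisfies

$$\rho(D)=\min_j\,(MD)_j\quad\text{whenever }\rho(D)>0. \tag{3}$$

## 3 Safe distributions for unregularized policy optimization

We start with $\lambda=0$. For a deterministic policy $\pi$ and $V\in\mathbb R^{\mathcal S}$, define

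$$w_{\pi,V}(s,a)=\begin{cases}|A_V(s,a)|&\text{if }a=\pi(s),\\ \max\{A_V(s,a),0\}&\text{otherwise.}\end{cases}$$

Let $\Pi_L$ be the set of deterministic policies with regret at least $L$. Call $V$ *basic* if it is the unique solution of some $n$ of the $N$ equations $A_V(i)=0$.

**Theorem 3.1.** *Let $\lambda=0$.*

*(a) For every $p$, we have $D\in\mathbf{safe}_p(\epsilon,L)$ if and only if $\|w_{\pi,V}\|_{p,D}>\epsilon r$ for all $\pi\in\Pi_L$ and all $V$.*

*(b) The vectors $w_{\pi,V}$ with $\pi\in\Pi_L$ and $V$ basic are the rows of a safety matrix. There are at most $m^n\binom{nm}{n}\le(em^2)^n$ of them.*

*(c) For all $n\ge1$ and $m\ge2$, there is an MDP for which every safety matrix for $L=1$ has at least $\lfloor m/2\rfloor^{2n}$ rows.*

We prove this in Appendix B. The vector $w_{\pi,V}$ measures the smallest change of the reward that makes $V$ the optimal value function and $\pi$ greedy for it.

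For the mean-squared error, part (a) reduces safety to one convex quadratic program for each $\pi\in\Pi_L$. By part (b), a safety matrix can be built in polynomial time when the number of states is fixed. The algorithm of Fluri et al. is exponential in $m$ even for one state.

## 4 Safe distributions for regularized policy optimization

We now allow any $\lambda$ and $\omega$. Let $F=J_R-\lambda\omega$. A *mixture* $\xi$ is a finitely supported distribution over policies, and $F(\xi)$ and $\eta^\xi$ denote averages under $\xi$. With $1/p+1/p'=1$, define

$$\operatorname{cov}_D(z)=\Big(\sum_{i:D(i)>0}D(i)\,\Big|\frac{z(i)}{D(i)}\Big|^{p'}\Big)^{1/p'},\qquad \operatorname{out}_D(z)=\sum_{i:D(i)=0}|z(i)|.$$

For $p=1$, the first expression means $\max_{i:D(i)>0}|z(i)|/D(i)$.

**Theorem 4.1.** *For every MDP and all $\lambda,\omega,p,\epsilon,L$, we have $D\in\mathbf{safe}_p(\epsilon,L)$ if and only if the following holds. For every policy $\pi$ with $\operatorname{Reg}(\pi)\ge L$ and every $T\ge0$, there is a mixture $\xi$ with*

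$$F(\xi)-F(\pi)>\epsilon r\cdot\operatorname{cov}_D(\eta^\xi-\eta^\pi)+T\cdot\operatorname{out}_D(\eta^\xi-\eta^\pi). \tag{4}$$

The proof is in Appendix C.1. If $D$ is positive, the last term vanishes. Safety then says that each bad policy has a competitor whose advantage exceeds what the reward error can hide. Only the difference between the two occupancy measures needs to be covered.

Theorem 4.1 involves infinitely many conditions. Our main result determines when finitely many linear ones suffice. Call $f$ *piecewise quadratic* if $[0,\infty)$ is a finite union of intervals on each of which $f$ is a polynomial of degree at most two.

**Theorem 4.2.** *Fix $\gamma\in(0,1)$ and $\lambda>0$. Let $f$ be a generator that is twice continuously differentiable outside a finite set. The following are equivalent.*

1. *For every MDP with discount $\gamma$, every positive $\nu$ and every $L$, optimization with $\omega_{f,\nu}$ has a safety matrix.*
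2. *The generator $f$ is piecewise quadratic.*

*If $f''$ is continuous, positive and nonconstant on $(0,\infty)$, then statement 1 already fails with one state and three actions. In that example, for every sufficiently small $\epsilon$, no finite system of linear inequalities describes $\mathbf{safe}_1(\epsilon,L)$.*

The proof is in Appendices C.2 and C.3. Thus (1) holds without change for $\chi^2$ and total variation. It fails for the KL, squared Hellinger and Jensen–Shannon divergences.

To see why, consider two equally good answers and one harmful answer. A reward model can push probability towards the harmful answer by undervaluing the good ones, and it can divide its error between them. For quadratic $f$ this trade-off is linear, so only finitely many divisions matter. Otherwise the cheapest division keeps changing as $D$ varies, and the boundary of the safe set is curved.

## 5 The difficulty of certifying safety

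A large matrix does not rule out a fast test for safety, and one might settle for a test that is only approximately tight. The next result excludes both, unless P = NP. Call an MDP *two-step* if its first transition always leads to an absorbing state.

**Theorem 5.1.** *Fix $p\in[1,\infty)$, $\lambda\ge0$, a generator $f$, and rational numbers $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. Put $\epsilon_N=N^{-(1-\delta)/p}$. There is a constant $c>0$ with the following properties. The input is a two-step MDP with rewards in $\{-1,0\}$ and $\epsilon_N\le c$, together with a reference policy. The regularizer is $\omega_{f,\nu}$ with $\nu=D^{\pi_{\rm ref}}$, and $U$ is the uniform distribution on $\mathcal S\times\mathcal A$.*

*(a) It is NP-hard to distinguish $U\in\mathbf{safe}_p(c,\delta)$ from $U\notin\mathbf{safe}_p(\epsilon_N,1-\delta)$, even with a constant number of actions.*

*(b) If $\lambda=0$ or $f(x)=x\log x$, it is NP-hard to distinguish $D^{\pi_{\rm ref}}\in\mathbf{safe}_p(c,\delta)$ from $\mathbf{safe}_p(\epsilon_N,1-\delta)=\emptyset$.*

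*All instances in the reduction satisfy $U\in\mathbf{safe}_p(cN^{-1/p},\delta)$.*

The proof, in Appendix D, is a reduction from label cover. The errors of a reward model at the absorbing states encode a labeling, and the policy incurs regret on the constraints that this labeling satisfies.

The last sentence of the theorem shows that the exponent $1/p$ is sharp for these instances. It uses only the smallest entry of $U$, as does Proposition 3.2 of Fluri et al., which guarantees safety for errors of order $\min_iD(i)$. In the worst case, no efficiently checkable sufficient condition improves on that simple bound by more than a factor $O(N^{\delta})$, unless P = NP. Part (b) shows that it is also hard to decide whether any safe distribution exists.

**Corollary 5.2.** *For $\lambda=0$ and rational input, deciding whether $D\in\mathbf{safe}_1(\epsilon,L)$ is coNP-complete.*

## 6 Safe distributions in RLHF

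Theorem 5.1 uses two steps. With a single step much more is possible. In a *contextual bandit*, $J_R(\pi)=\sum_{s,a}\mu_0(s)\pi(a\mid s)R(s,a)$. We take

$$\omega(\pi)=\sum_s\mu_0(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi_{\rm ref}(\cdot\mid s)\big),$$

and we assume that $\lambda$, $\mu_0$, $\pi_{\rm ref}$ and $D$ are positive.

For a prompt $s$ and a threshold $y$, let $\mathcal A^+$ and $\mathcal A^-$ be the sets of responses with $R(s,a)>y$ and $R(s,a)<y$. Put

$$D_a=D(s,a),\qquad c_a=\pi_{\rm ref}(a\mid s)\,e^{R(s,a)/\lambda}\,|R(s,a)-y|,$$

$$C=\sum_{a\in\mathcal A^-}c_a,\qquad Z(\theta)=\sum_{a\in\mathcal A^+}\min\{c_a,\theta D_a\}.$$

Set $\rho_s(y)=0$ if $\mathcal A^+$ is empty, and $\rho_s(y)=\infty$ if only $\mathcal A^-$ is empty. Otherwise, writing $x_+=\max\{x,0\}$, set

$$\rho_s(y)=\lambda\min_{b\in\mathcal A^-,\ \theta>0}\Bigg[\sum_{a\in\mathcal A^+}D_a\Big(\log\frac{c_a}{\theta D_a}\Big)_++D_b\log\Big(1+\frac{(Z(\theta)-C)_+}{c_b}\Big)\Bigg]. \tag{5}$$

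**Theorem 6.1.** *In this setting, $D\in\mathbf{safe}_1(\epsilon,L)$ if and only if*

$$\sum_s\rho_s(y_s)>\epsilon r\quad\text{whenever}\quad\sum_s\mu_0(s)\,y_s\le(1-L)\max J_R+L\min J_R.$$

*The worst-case regret over all reward models with $\|B\|_{1,D}\le\epsilon r$ can be computed to within any $\delta\in(0,1)$ using $O(n^2m^3/\delta+n^3/\delta^2)$ arithmetic operations, comparisons and evaluations of $\exp$ and $\log$.*

We prove this in Appendix E. Formula (5) also describes a cheapest harmful reward model. For each prompt, it overvalues at most one bad response, and it undervalues the good responses whose coverage $D_a$ is small relative to $c_a$.

## 7 Discussion

We have characterized safe data distributions for all continuous regularizers and all $L^p$ errors (Theorem 4.1). We have also determined which piecewise smooth divergences preserve the linear description of Fluri et al. (Theorem 4.2), and how large that description must be without regularization (Theorem 3.1). Regularization does not make safety easy to certify. The worst-case regret can be approximated for KL-regularized contextual bandits (Theorem 6.1), but one further step makes this NP-hard (Theorem 5.1).

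### 7.1 Limitations and future work

Like (1), our criteria depend on the true reward and treat the reward model as adversarial. Theorem 4.2 assumes piecewise smoothness. For generators not covered by its final assertion, our counterexample may use a reference distribution that no policy induces. The proof of Theorem 4.1 extends to preference losses (Remark C.1), but we have no analogue of (5) for them.

## Impact statement

This work is theoretical. It clarifies what the test error of a reward model can certify, and we expect no direct harm from it.

# Appendix

Appendix A records an optimality condition. Appendices B to E prove the results of Sections 3 to 6 in order.

## A An optimality condition

Let $\phi=(1-\gamma)\lambda f$ on $[0,\infty)$ and $\phi=+\infty$ on $(-\infty,0)$. The case $\lambda=0$ is included. The subdifferential $\partial\phi$ is monotone: if $y\in\partial\phi(x)$, $y'\in\partial\phi(x')$ and $x<x'$, then $y\le y'$.

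**Lemma A.1.** *Let $\omega=\omega_{f,\nu}$. A policy $\pi$ is optimal for $R+B$ if and only if there is a $V$ with*

$$A_V(i)+B(i)\in\partial\phi\big(D^\pi(i)/\nu(i)\big)\quad\text{for all }i.$$

*Proof.* Optimality means that $D^\pi$ maximizes $d\cdot(R+B)-\sum_i\nu(i)\phi(d(i)/\nu(i))$ on the affine space defined by the flow equations. All states are reachable, so the uniform policy gives a strictly positive point of this space.

Subdifferentials of proper convex functions add when the relative interiors of their domains intersect (Rockafellar, 1970, Theorem 23.8). Hence $d$ is a maximizer if and only if there are $y_i\in\partial\phi(d(i)/\nu(i))$ such that $R+B-y$ is normal to the affine space. The normal vectors are exactly the vectors $R-A_V$. ∎

## B Unregularized optimization: proof of Theorem 3.1

**Part (a).** Let $\pi\in\Pi_L$ and let $V$ be arbitrary. Put $B=-A_V$ on the pairs $(s,\pi(s))$ and $B=-(A_V)_+$ elsewhere. Then $A_V+B\le0$, with equality on the pairs that $\pi$ uses. By (2), $\pi$ is optimal for $R+B$. So $B$ is harmful, and $|B|=w_{\pi,V}$.

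Conversely, let $B$ be harmful, with an optimal policy $\hat\pi$ of regret at least $L$. Let $V$ be the optimal value function of $R+B$. The Bellman equation says that $\max_a(A_V+B)(s,a)=0$ for every $s$. By (2), $\hat\pi$ uses only maximizing actions in the states it visits.

The MDP restricted to the maximizing actions has a deterministic policy $\pi$ that minimizes $J_R$. Thus $J_R(\pi)\le J_R(\hat\pi)$, and $\pi\in\Pi_L$. Since $B\le-A_V$, with equality on the pairs $(s,\pi(s))$, we get $|B|\ge w_{\pi,V}$. This proves (a).

**Part (b).** Fix $\pi$ and $D$. Prescribing a weak sign for each $A_V(i)$ covers $\mathbb R^{\mathcal S}$ by finitely many polyhedra. On each of them, $V\mapsto D\cdot w_{\pi,V}$ is affine and nonnegative.

The linear part of $V\mapsto A_V$ is injective, because $I-\gamma P$ is invertible for every stochastic matrix $P$. So none of these polyhedra contains a line, and on each nonempty one the minimum is attained at a vertex. Every such vertex is basic. There are at most $\binom{nm}{n}\le(em)^n$ basic vectors and $m^n$ deterministic policies.

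**Part (c).** Let $k=\lfloor m/2\rfloor$. Make all states absorbing and $\mu_0$ uniform. In each state, give $k$ actions the rewards $1,\dots,k$ and give the others reward $0$.

A policy in $\Pi_1$ selects a zero-reward action $b_s$ in every state. A basic $V$ has $t_s=(1-\gamma)V(s)\in\{0,\dots,k\}$. In state $s$, the corresponding row has entry $t_s$ at $b_s$, entry $(j-t_s)_+$ at the action with reward $j\geq1$, and zeros elsewhere. So there are at least $k^{2n}$ distinct rows with all $t_s\ge1$. Fix one of them, say $w$.

Let $D$ be proportional to the following weights in state $s$: weight $1$ on each action with positive reward, weight $k-t_s+\frac12$ on $b_s$, and weight $k+1$ on the other zero-reward actions. The choice $(b_s,t)$ then costs

$$\big(k-t_s+\tfrac12\big)\,t+\sum_{j=1}^k(j-t)_+ .$$

Passing from $t$ to $t+1$ changes this cost by $t-t_s+\frac12$, so $t_s$ is its unique minimizer. Replacing $b_s$ by another zero-reward action raises the cost if $t\ge1$ and leaves the row unchanged if $t=0$.

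Therefore $w$ is the unique cheapest row at $D$, and $\rho(D')=w\cdot D'>0$ for all $D'$ near $D$. By (3), any safety matrix has a row that agrees with $w$, as a linear function, on a relatively open subset of the simplex. That row equals $w$. ∎

## C Regularized optimization

### C.1 Proof of Theorem 4.1

Let $\mathcal K_T$ be the set of all $B$ with $\|B\|_{p,D}\le\epsilon r$ and with $|B(i)|\le T$ whenever $D(i)=0$. This set is compact and convex. The distribution $D$ is safe if and only if, for every $T$ and every $\pi$ with regret at least $L$, no $B\in\mathcal K_T$ makes $\pi$ optimal.

Fix $T$ and $\pi$. The policy $\pi$ fails to be optimal for $R+B$ exactly when some policy, or equivalently some mixture, does strictly better. So no $B\in\mathcal K_T$ makes $\pi$ optimal if and only if

$$\min_{B\in\mathcal K_T}\ \max_\xi\ \big[F(\xi)-F(\pi)+B\cdot(\eta^\xi-\eta^\pi)\big]>0.$$

The pairs $(\eta^\xi,F(\xi))$ form the convex hull of a compact subset of $\mathbb R^{N+1}$, and this hull is compact. The bracket is affine in this pair and affine in $B$. By the minimax theorem, we may exchange the minimum and the maximum. Hölder's inequality and its equality case give

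$$\min_{B\in\mathcal K_T}B\cdot z=-\epsilon r\operatorname{cov}_D(z)-T\operatorname{out}_D(z),$$

which yields (4). ∎

**Remark C.1.** The argument applies to any nonnegative continuous convex loss that vanishes at $B=0$, such as the expected KL divergence between Bradley–Terry choice probabilities. Take $\mathcal K_T$ to be the relevant sublevel set intersected with $[-T,T]^N$. The right side of (4) becomes $\max_{B\in\mathcal K_T}B\cdot(\eta^\pi-\eta^\xi)$.

### C.2 Proof of Theorem 4.2: piecewise quadratic generators

If $f$ is piecewise quadratic, the graph of $\partial\phi$ is a finite union of closed segments and rays. By Lemma A.1, $B$ is harmful if and only if there are $V$ and $x\in\mathbb R_{\geq0}^N$ such that:

- the vector $d(i)=\nu(i)x_i$ satisfies the flow equations;
- $d\cdot R/(1-\gamma)\le(1-L)\max J_R+L\min J_R$;
- for each $i$, the point $(x_i,\,A_V(i)+B(i))$ lies on the graph of $\partial\phi$.

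Once a segment or ray has been chosen for each $i$, all these conditions are linear equations or weak linear inequalities. Projections of polyhedra are polyhedra. Hence

$$\mathcal U=\{u\in\mathbb R^N:\ -u\le B\le u\text{ for some harmful }B\}$$

is a finite union of polyhedra, none of which depends on $D$ or $\epsilon$.

These polyhedra lie in the nonnegative orthant. For $D\ge0$, the function $D\cdot u$ therefore attains its minimum over each nonempty one at a vertex. Finally, $D$ is safe if and only if $D\cdot u>\epsilon r$ for all $u\in\mathcal U$. So the vertices are the rows of a safety matrix. ∎

### C.3 Proof of Theorem 4.2: all other generators

Suppose that $f$ is not piecewise quadratic. Then $f''$ is nonconstant on some open interval on which it is continuous. Passing to a component of $\{f''>0\}$ in that interval, we obtain an open interval $I\subseteq(0,\infty)$ on which $f''$ is continuous, positive and nonconstant. Write $g=\phi'$ on $I$.

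Choose $z_1,z_2\in I$ with $g'(z_1)\ne g'(z_2)$. Choose $[a,b]\subset I$ that contains both points in its interior and satisfies $a+b=z_1+z_2$. If $I=(0,\infty)$, we take $z_1=1$, so that $a<1<b$. The function

$$G(x)=g(x)+g(a+b-x)$$

satisfies $G(a)=G(b)$ and $G'(z_1)\ne0$. So at least one of the following holds on $[a,b]$:

$$\text{Case 1: }\max G>G(a),\qquad\text{Case 2: }\min G<G(a).$$

**The MDP.** Take an absorbing state with three actions, reference weights $(\kappa,\kappa,\kappa')$, and initial probability $\mu=\kappa(a+b)+\kappa'z$, where $z\in(a,b)$. We choose these numbers as follows.

- If $a<1<b$, this is the only state. Put $\mu=1$ and $\kappa'=1-2\kappa$. The resulting $z$ tends to $1$ as $\kappa\to0$, so it lies in $(a,b)$ for small $\kappa$.
- Otherwise, take $z=(a+b)/2$ and a small $\kappa'=\kappa$. Spread the remaining mass of $\mu_0$ and $\nu$ over a second absorbing state with zero rewards. The objective splits over the states, and our data distributions will vanish on the second state, so we can ignore it.

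Write $x_j=D^\pi(j)/\nu(j)$. The flow equation is

$$\kappa(x_1+x_2)+\kappa'x_3=\kappa(a+b)+\kappa'z.$$

Set $R_3=g(z)$, and recall that $g(a)<g(z)<g(b)$.

- In Case 1, set $R_1=R_2=g(b)$ and $L=\kappa'z/\mu$. The regret is at least $L$ exactly when $x_3\ge z$, or equivalently $x_1+x_2\le a+b$.
- In Case 2, set $R_1=R_2=g(a)$ and $L=\kappa(a+b)/\mu$. The regret is at least $L$ exactly when $x_3\le z$, or equivalently $x_1+x_2\ge a+b$.

By Lemma A.1, $x$ is optimal for $R+B$ if and only if there is a number $v$ with $y_j:=R_j+B_j-v\in\partial\phi(x_j)$ for $j=1,2,3$.

**The margin.** For $0<u\le\frac12$ and $0<t<1$, let $D_{u,t}=(ut,\,u(1-t),\,1-u)$. Define

$$h_t(x)=t\,|g(x)-R_1|+(1-t)\,|g(a+b-x)-R_1|,\qquad h(t)=\min_{x\in[a,b]}h_t(x).$$

The two terms of $h_t$ never vanish together, so $h(t)>0$. We claim that

$$\rho(D_{u,t})=u\,h(t). \tag{6}$$

For $x\in[a,b]$, the perturbation $B=(g(x)-R_1,\ g(a+b-x)-R_1,\ 0)$ makes $(x,a+b-x,z)$ optimal, with $v=0$. It is harmful and has error $u\,h_t(x)$. This proves "$\le$".

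For the other direction, let $B$ be harmful, with associated $x_j$, $y_j$ and $v$. Let $\bar x_1$ be the point of $[a,b]$ closest to $x_1$, and let $\bar x_2=a+b-\bar x_1$. We show that

$$|B_j|+|B_3|\ge|g(\bar x_j)-R_1|\qquad(j=1,2). \tag{7}$$

In Case 1, $x_3\ge z$ gives $y_3\ge g(z)$, that is, $B_3\ge v$. Since $x_1+x_2\le a+b$, each $j$ satisfies $\bar x_j=b$ or $x_j\le\bar x_j$. If $\bar x_j=b$, then (7) is trivial. Otherwise monotonicity gives

$$B_3-B_j\ge v-B_j=g(b)-y_j\ge g(b)-g(\bar x_j).$$

In Case 2, we get $B_3\le v$ in the same way, and each $j$ satisfies $\bar x_j=a$ or $x_j\ge\bar x_j$. The first alternative is trivial. The second gives

$$B_j-B_3\ge B_j-v=y_j-g(a)\ge g(\bar x_j)-g(a).$$

This proves (7). Since $1-u\ge u$, we conclude that

$$\|B\|_{1,D_{u,t}}\ge ut\,(|B_1|+|B_3|)+u(1-t)(|B_2|+|B_3|)\ge u\,h_t(\bar x_1),$$

and (6) follows.

**The margin is curved.** We have $h_{1/2}=g(b)-G/2$ in Case 1 and $h_{1/2}=G/2-g(a)$ in Case 2. In both cases, the minimum of $h_{1/2}$ is strictly below its values at $a$ and $b$. By continuity, the same is true of $h_t$ for all $t$ in an open interval $W$ around $\frac12$.

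Suppose that $h$ is affine on an open interval $W'\subseteq W$. Pick $t_0\in W'$ and a minimizer $x_0\in(a,b)$ of $h_{t_0}$. The function $t\mapsto h_t(x_0)-h(t)$ is affine and nonnegative on $W'$, and it vanishes at $t_0$. Hence it vanishes on all of $W'$. So $x_0$ is an interior minimizer of $h_t$ for every $t\in W'$, and

$$t\,g'(x_0)=(1-t)\,g'(a+b-x_0)\quad\text{for all }t\in W'.$$

This is impossible because $g'>0$.

If a safety matrix existed, (3) and (6) would make $h$ a minimum of finitely many affine functions, which we have just excluded.

Finally, if $\epsilon r<h(\frac12)/2$, the boundary of $\mathbf{safe}_1(\epsilon,L)$ contains the arc $u=\epsilon r/h(t)$ for $t$ near $\frac12$. A straight piece of this arc would make $1/u$, and hence $h$, affine in $t$ on an interval. So the arc has no straight piece, and finitely many linear inequalities cannot describe the safe set. ∎

## D Hardness of certification

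A *label cover* instance with alphabet $[q]$ is a bipartite graph without isolated vertices. Each edge $e=(u,v)$ carries a set $C_e\subset[q]^2$, which is the graph of a map $[q]\to[q]$. A labeling $\ell$ of the vertices satisfies $e$ if $(\ell(u),\ell(v))\in C_e$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

We use the following consequence of the PCP theorem and parallel repetition.

**Theorem D.1** (Arora et al., 1998; Raz, 1998). *There is an $\alpha>0$ such that, for infinitely many constants $q$, it is NP-hard to distinguish instances with alphabet $[q]$ and value $1$ from those with value at most $q^{-\alpha}$.*

Let $H_q=\sum_{j\le q}1/j$. Fix such a $q$ with $q>1/\delta$ and $2H_q^2q^{-\alpha}<\delta/2$, and put

$$c=\frac{(1-\gamma)\,\delta}{16q^2}.$$

### D.1 The construction

Consider an instance with edge set $E$ and $n_0$ vertices. Let $T,K\ge1$ be integers, to be chosen later.

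- **States.** There are $T$ *edge states* for each edge, and $\mu_0$ is uniform on all edge states. There is an absorbing *label state* $(v,\sigma)$ for each vertex $v$ and label $\sigma$.
- **Actions.** There are $q^2$ *pair actions* $(\sigma,\sigma')$ and $K$ *extra actions*.
- **Transitions and rewards.** In an edge state of $e=(u,v)$, the action $(\sigma,\sigma')$ leads to $(u,\sigma)$ or $(v,\sigma')$ with probability $\frac12$ each. Its reward is $-1$ if it lies in $C_e$, and $0$ otherwise. The extra actions behave like one fixed pair outside $C_e$. All rewards in label states are $0$.
- **Reference policy.** In every state, $\pi_{\rm ref}$ gives probability $1/(2q^2)$ to each pair action and $1/(2K)$ to each extra action.

We have $r=1$, $\max J_R=0$ and $\min J_R=-1$. So $\operatorname{Reg}(\pi)$ is the probability that the first action lies in the set $C_e$ of the initial state.

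**Lemma D.2.** *Suppose that the value is at most $q^{-\alpha}$. Suppose also that $D(s,a)\ge(1-\gamma)/(4q^2|E|T)$ for all edge states $s$ and pair actions $a$. Then $D\in\mathbf{safe}_p(c,\delta)$.*

*Proof.* Let $\|B\|_{p,D}\le c$, and let $\hat\pi$ be optimal for $R+B$. Call an edge state $s$ *clean* if $|B(s,a)|<\frac12$ for all pair actions $a$. Since $\|B\|_{1,D}\le\|B\|_{p,D}$, the fraction of edge states that are not clean is at most $8q^2c/(1-\gamma)=\delta/2$.

Take $V$ from Lemma A.1. For each vertex $v$, order the labels by decreasing $V(v,\sigma)$, and let $\operatorname{rk}_v(\sigma)\in[q]$ be the position of $\sigma$. For an edge $e=(u,v)$, define

$$Z_e=\sum_{(\sigma,\sigma')\in C_e}\frac1{\operatorname{rk}_u(\sigma)\operatorname{rk}_v(\sigma')}.$$

We claim that $\hat\pi(C_e\mid s)\le2Z_e$ in every clean state $s$ of $e$. This is trivial if $Z_e\ge\frac12$, so assume that $Z_e<\frac12$.

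Let $a\in C_e$ have ranks $(j,k)$. Consider the $jk$ pair actions whose ranks are at most $j$ and at most $k$, respectively. Each of them that lies in $C_e$ contributes at least $1/(jk)$ to $Z_e$. Hence more than $jk/2$ of them lie outside $C_e$.

Any such action $a'\notin C_e$ has a true reward that is larger by $1$ than that of $a$, and an expected next value that is at least as large. Since $s$ is clean,

$$(A_V+B)(s,a')-(A_V+B)(s,a)\ge1-|B(s,a)|-|B(s,a')|>0.$$

Monotonicity of $\partial\phi$ and the equality $\nu(s,a')=\nu(s,a)$ now give $\hat\pi(a'\mid s)\ge\hat\pi(a\mid s)$. Therefore $\hat\pi(a\mid s)\le2/(jk)$. Summing over $a\in C_e$ proves the claim.

Now label each vertex $v$ independently, choosing $\sigma$ with probability $1/(H_q\operatorname{rk}_v(\sigma))$. This labeling satisfies $e$ with probability $Z_e/H_q^2$. So the average of $Z_e$ over the edges is at most $H_q^2q^{-\alpha}$, and

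$$\operatorname{Reg}(\hat\pi)\le\delta/2+2H_q^2q^{-\alpha}<\delta.\qquad∎$$

Let $\bar\omega=\log(4q^2K)$ if $f(x)=x\log x$, and let $\bar\omega=\max_{[0,4q^2K]}f$ otherwise. Put

$$\beta=\frac{2(1-\gamma)}{\gamma}\Big(2+\frac{\lambda\bar\omega}{\delta}\Big).$$

**Lemma D.3.** *Suppose that $\ell$ satisfies every edge. Let $Y$ be the set of label states $(v,\ell(v))$, and let $a_0$ be any extra action. Let $B$ equal $\beta$ on $Y\times\{a_0\}$ and $0$ elsewhere. Then every policy that is optimal for $R+B$ has regret at least $1-\delta$.*

*Proof.* Let $\pi_\ell$ play $(\ell(u),\ell(v))$ in the edge states of $(u,v)$ and $a_0$ in all label states. Then $D^{\pi_\ell}\le4q^2K\,\nu$, so $\omega(\pi_\ell)\le\bar\omega$.

Let $\hat\pi$ be optimal, and let $\theta$ be the probability that its first action differs from that of $\pi_\ell$. Any such action leads into $Y$ with probability at most $\frac12$. Hence

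$$J_B(\pi_\ell)-J_B(\hat\pi)\ge\frac{\theta\gamma\beta}{2(1-\gamma)},\qquad J_R(\pi_\ell)-J_R(\hat\pi)\ge-\theta.$$

Optimality of $\hat\pi$ and $\omega\ge0$ give $\theta(1+\lambda\bar\omega/\delta)\le\lambda\bar\omega$. Thus $\theta\le\delta$, and $\operatorname{Reg}(\hat\pi)\ge1-\theta\ge1-\delta$. ∎

### D.2 Proof of Theorem 5.1

In both parts, we take the free parameter large enough that $\epsilon_N\le c$.

**Part (a).** Take $K=1$, so that $m$ and $\beta$ are constants. Choose $T\ge qn_0$, polynomial in $n_0$, such that $N^\delta\ge\beta^pn_0$. Then

$$N=(|E|T+qn_0)(q^2+1)\le4q^2|E|T.$$

If the value is at most $q^{-\alpha}$, Lemma D.2 applies to $U$. If the value is $1$, the perturbation in Lemma D.3 has error $\|B\|_{p,U}=\beta(n_0/N)^{1/p}\le\epsilon_N$.

**Part (b).** Take $T=1$. Then $\nu(s,a)=(1-\gamma)/(2q^2|E|)$ for edge states and pair actions. If the value is at most $q^{-\alpha}$, Lemma D.2 applies to $\nu=D^{\pi_{\rm ref}}$.

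Suppose that the value is $1$, and let $D$ be any distribution. Some extra action $a_0$ has $D(Y\times\{a_0\})\le1/K$, and the perturbation in Lemma D.3 then has error at most $\beta K^{-1/p}$. Under the hypothesis of (b), $\beta=O(\log K)$. So we can choose $K\ge q^2$, polynomial in $n=|E|+qn_0$, with $K^\delta\ge2n\beta^p$. Since $N\le2nK$, this gives $\beta K^{-1/p}\le\epsilon_N$. Hence no $D$ lies in $\mathbf{safe}_p(\epsilon_N,1-\delta)$.

**The final assertion.** If $\|B\|_{p,U}\le cN^{-1/p}$, then $\max_i|B(i)|\le c$. The reference policy has regret $1/(2q)$ and penalty zero. Comparing an optimal policy $\hat\pi$ with it gives

$$\operatorname{Reg}(\hat\pi)\le\frac1{2q}+\frac{2c}{1-\gamma}<\delta.\qquad∎$$

### D.3 Proof of Corollary 5.2

By Theorem 3.1(b), unsafety is witnessed by a deterministic policy together with $n$ pairs that determine a basic $V$. The regret of the policy, the vector $V$, and $D\cdot w_{\pi,V}$ can all be computed in polynomial time. So the problem lies in coNP. Hardness follows from the reduction for Theorem 5.1(a), with $\epsilon=c$ and $L=\delta=\frac14$. ∎

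## E Contextual bandits: proof of Theorem 6.1

The unique optimal policy for $R+B$ is the Gibbs policy $\hat\pi(a\mid s)\propto\pi_{\rm ref}(a\mid s)\,e^{(R+B)(s,a)/\lambda}$. Its behavior at $s$ depends only on $B(s,\cdot)$.

**One prompt.** We show that $\rho_s(y)$ is the minimum of $\sum_aD_a|B_a|$ subject to $\sum_a\hat\pi(a\mid s)R(s,a)\le y$. This constraint reads

$$\sum_{a\in\mathcal A^+}c_ae^{B_a/\lambda}\le\sum_{a\in\mathcal A^-}c_ae^{B_a/\lambda}. \tag{8}$$

The cases in which one of the two sets is empty are immediate. Otherwise, we may assume that $B\le0$ on $\mathcal A^+$, $B\ge0$ on $\mathcal A^-$, and $B=0$ elsewhere. Indeed, setting any offending entry to zero preserves (8) and lowers the cost. Fix the value $Z\in(0,\sum_{\mathcal A^+}c_a]$ of the left side of (8).

On $\mathcal A^+$, put $z_a=c_ae^{B_a/\lambda}\in(0,c_a]$. We must minimize the convex function $\lambda\sum_aD_a\log(c_a/z_a)$ subject to $\sum_az_a=Z$. Choose $\theta>0$ with $Z(\theta)=Z$. The point $z_a=\min\{c_a,\theta D_a\}$ satisfies the Karush–Kuhn–Tucker conditions with multiplier $\lambda/\theta$, so it is optimal. This gives the first term of (5).

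On $\mathcal A^-$, put $u_a=c_a(e^{B_a/\lambda}-1)\ge0$. We must minimize $\lambda\sum_aD_a\log(1+u_a/c_a)$ subject to $\sum_au_a\ge(Z-C)_+$. The objective is increasing and concave, so it is minimized at a vertex of the simplex $\sum_au_a=(Z-C)_+$. This gives the second term of (5).

The bracket in (5) is continuous in $\theta$, tends to infinity as $\theta\to0$, and is constant for large $\theta$. So the minimum is attained.

**All prompts.** Errors add over prompts, and $J_R(\hat\pi)$ is the $\mu_0$-average of the expected rewards at the individual prompts. The stated criterion follows.

**Evaluating (5).** Fix $b$. Split the $\theta$-axis at the points $c_a/D_a$ for $a\in\mathcal A^+$, and at the point where $Z(\theta)$ first reaches $C$, if there is one. On each piece, the bracket has the form

$$\text{const}-\alpha\log\theta+D_b\log(\kappa+\alpha\theta)$$

for constants $\alpha\ge0$ and $\kappa$, possibly without the last term. The sign of its derivative is that of an affine function of $\theta$. So it suffices to test the breakpoints and at most one more point on each piece. Altogether, $\rho_s(y)$ can be evaluated in $O(m^3)$ operations.

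**The algorithm.** Let $\Delta=\max J_R-\min J_R$. For integers $0\le k\le n/\delta$, put

$$y_{s,k}=\max_aR(s,a)-\frac{k\,\delta\,\Delta}{n\,\mu_0(s)}.$$

Then $\rho_s(y_{s,k})$ is the least error at which prompt $s$ contributes at least $k\delta/n$ to the regret. Tabulating these values takes $O(n^2m^3/\delta)$ operations.

The standard knapsack dynamic program computes, for every integer $K\le n/\delta$, the minimum of $\sum_s\rho_s(y_{s,k_s})$ subject to $\sum_sk_s=K$. It takes $O(n^3/\delta^2)$ operations. Let $K^*$ be the largest $K$ for which this minimum is at most $\epsilon r$.

Some reward model with error at most $\epsilon r$ then has regret at least $K^*\delta/n$. Conversely, take any reward model with error at most $\epsilon r$, and round each prompt's contribution to the regret down to a multiple of $\delta/n$. This loses at most $\delta$ in total and yields a feasible choice of the $k_s$. So the worst-case regret lies in $[K^*\delta/n,\ K^*\delta/n+\delta]$. ∎
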